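\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathsf{D}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Storage Capacity of RLC Circuits with Memristors and Few Active Resistors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies how many stable equilibrium points (EPs) an RLC circuit with $n$ memristors can have when only $k$ of its resistors are active. We work in the class RLCM$a$ of Di Marco et al., who observed that multistability requires $k\ge1$. The memristors are ideal and identical, and their memductance is positive and constant on each side of a bounded switching range. We count stable EPs that lie on one invariant manifold and can be told apart at a fixed resolution. The answer depends on the two limiting memductances. If they are equal, a circuit stores $O(k\log(2n/k))$ bits, whatever its topology, inductors and element values, and this order is attained with the three-segment memristor used by Di Marco et al. If they differ, a \emph{single} active resistor is enough to store $\lfloor (n-2)/4\rfloor$ bits. It is then also enough for a content addressable memory that holds exponentially many words, corrects a constant fraction of errors, and has no stable EP other than the words and one no-match state. These single-resistor circuits use exponentially large fluxes, and we prove that they must.
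\end{abstract}

\section{Introduction}

Circuits containing the memristor of Chua \cite{Chua} are natural candidates for processing information where it is stored. A basic example is the content addressable memory (CAM). Words are stored as stable equilibrium points (EPs), and the transient carries a corrupted word to the correct one \cite{Hopfield}. A CAM must therefore be convergent, and it must have many stable EPs.

Di Marco, Forti, Pancioni, Innocenti and Tesi \cite{Source} recently addressed the first requirement for circuits with resistors, inductors, capacitors and memristors (RLCM), by means of the mixed potential of \cite{BM,Companion}. On the second, they noted that the memristors are passive, so that multiple stable EPs can only come from active, i.e., negative, resistors. Their two examples have four stable EPs, obtained with two and three active resistors. Active resistors are the only elements of an RLCM circuit that need a power supply. It is thus natural to ask how much memory a given number of them can sustain.

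The number of operating points of a nonlinear circuit has a long history. Nishi and Kawane \cite{NK} studied when it is finite. Lagarias and Trajkovi\'c \cite{LT} bounded it for diode--transistor circuits by a superexponential function of the number of nonlinear devices. Neural models with exponential capacity are also known \cite{CF,SKL}, but they place no limit on the number of units that provide gain. We know of no previous capacity estimate in which the number of active resistors is a parameter.

In this paper we give such estimates for the class RLCM$a$ of \cite{Source}, with $n$ identical ideal memristors and $1\le k\le n$ active resistors. The memductance is positive and takes constant values $W_-$ and $W_+$ on the two sides of a bounded switching range. Stable EPs are counted on one invariant manifold, at a fixed resolution of the memristor states. We obtain four results.

(a) If $W_-=W_+$, every circuit stores $O(k\log(2n/k))$ bits. Exponential capacity then requires $\Omega(n)$ active resistors. The bound is tight for all $n$ and $k$ when the mean memductance over the switching range is smaller than $W_\pm$, as in the examples of \cite{Source}.

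(b) If $W_-\ne W_+$, however small the difference, a convergent circuit with one active resistor stores $\lfloor(n-2)/4\rfloor$ bits.

(c) If $W_-\neq W_+$, the capacitors have a common terminal, and the stored fluxes are bounded by a sufficiently large $S$, the capacity is $\Theta(\min\{n,k\log S\})$ bits. In any topology, the capacity in (b) needs exponentially large fluxes.

(d) If $W_-\ne W_+$, any binary code of length $m$ recognized by $s$ logic gates can be stored with $O(m+s)$ memristors and one active resistor. The transient corrects any number of errors smaller than half the minimum distance, and the only additional stable EP signals that no word matches.

Section \ref{s:class} defines the circuits and their capacity, and Sect.\ \ref{s:passive} separates the passive part of a circuit from the active one. The two kinds of memristor are treated in Sects.\ \ref{s:nonpolar} and \ref{s:polar}. Sections \ref{s:disc}--\ref{s:concl} contain a discussion, two examples and some open questions.

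\section{Class of Circuits and Storage Capacity}
\label{s:class}

We call \emph{cell} a capacitor in parallel with an ideal flux-controlled memristor. An RLCM$a$ circuit is a connected network of $n$ cells, any number of inductors (possibly none), and linear resistors. Capacitances and inductances are positive. The circuit is \emph{grounded} if all cells share a terminal, to which their fluxes are then referred.

Our first assumption collects the hypotheses under which the invariant manifolds are obtained in \cite[Sect.\ 4.1]{Source}.

\begin{assumption}
\label{a:top}
There is a tree formed by all the cells and by some resistors, such that the fundamental loop of each co-tree resistor contains, besides that resistor, only cells. The matrix $H_{\beta\beta}$ in (\ref{H}) is nonsingular.
\end{assumption}

Let $R_{\mathcal T}$ and $R_{\mathcal L}$ be the diagonal matrices of the tree and co-tree resistances. Let $A_{CL}$, $A_{CR}$, $A_{RL}$ be the blocks of the fundamental cut-set matrix that relate cells to inductors, cells to co-tree resistors, and tree resistors to inductors. Set
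\begin{equation}
\label{H}
H_{\alpha\alpha}=A_{CR}R_{\mathcal L}^{-1}A_{CR}^\top,\quad
H_{\alpha\beta}=A_{CL},\quad
H_{\beta\beta}=A_{RL}^\top R_{\mathcal T}A_{RL}.
\end{equation}
By \cite{Source}, the state space is foliated by invariant manifolds with index $Q_0\in\R^n$. On each of them the state equations (SEs) in the flux-charge domain are
\begin{equation}
\label{SE}
C\dot x=-H_{\alpha\alpha}x-H_{\alpha\beta}q-\hat Q(x)+Q_0,\qquad
L\dot q=H_{\alpha\beta}^\top x-H_{\beta\beta}q .
\end{equation}
Here $x$ is the vector of memristor fluxes, $q$ is the vector of shifted inductor charges, and $\hat Q(x)=(f_i(x_i))_i$ collects the memristor characteristics. Any $Q_0$ can be selected through the initial capacitor voltages. The EPs correspond to the solutions of
\begin{equation}
\label{EP}
Gx+\hat Q(x)=Q_0,\qquad G=H_{\alpha\alpha}+H_{\alpha\beta}H_{\beta\beta}^{-1}H_{\alpha\beta}^\top .
\end{equation}
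An EP is \emph{stable} if the Jacobian of (\ref{SE}) is Hurwitz there. The circuit is \emph{convergent} on the manifold if all solutions of (\ref{SE}) are bounded and approach the set of EPs. Without inductors, (\ref{SE}) is a gradient system for the mixed potential. If that potential is radially unbounded, the circuit is convergent, and each solution has a limit when the EPs are isolated \cite[Th.\ 1]{Source}.

\begin{assumption}
\label{a:dev}
All memristors are copies of one device, mounted with either polarity, so that $f_i(s)=f(s)$ or $f_i(s)=-f(-s)$. We have $f\in C^1(\R)$, $f(0)=0$ and $0<W_{\min}\le f'\le W_{\max}$. Moreover, $f'=W_-$ on $(-\infty,-1]$ and $f'=W_+$ on $[1,\infty)$.
\end{assumption}

Both assumptions are in force throughout. Taking $[-1,1]$ as the switching range only fixes the unit of flux. We call the device \emph{nonpolar} if $W_-=W_+$ and \emph{polar} otherwise. The three-segment memristor in the examples of \cite{Source}, with its corners rounded on a bounded interval, is nonpolar. A device whose memductance passes from an OFF value to an ON value is polar.

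Let $[s]_R=\max\{-R,\min\{s,R\}\}$ and $\sat s=[s]_1$, applied componentwise to vectors. Fix a resolution $\Delta\in(0,2]$. Two EPs $x,x'$ are \emph{distinguishable} if
\[
\|\sat x-\sat x'\|_\infty\ge\Delta .
\]
The memductance is a uniformly continuous function of $\sat x_i$. Hence EPs that can be separated by measuring memductances to a fixed accuracy are distinguishable for some fixed $\Delta$. An EP is \emph{saturated} if $|x_i|\ge1$ for all $i$. Saturated EPs with different sign vectors are distinguishable for every $\Delta$.

We let $N(n,k)$ be the largest number of pairwise distinguishable stable EPs of (\ref{SE}), over all $Q_0$ and all circuits with $n$ cells and at most $k$ active resistors. The \emph{capacity} is $\log N(n,k)$, all logarithms being in base 2. Clearly
\begin{equation}
\label{trivial}
N(n,k)\le(1+2/\Delta)^n .
\end{equation}
Unless otherwise stated, implied constants depend only on $f$ and $\Delta$.

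\section{The Passive Part of a Circuit}
\label{s:passive}

Let $G^+$ be the matrix in (\ref{EP}) for the circuit in which every resistance is replaced by its absolute value. For $g>0$ let
\[
\Pi=g(G^++gI)^{-1}.
\]
We use the following result of Schild, Rao and Srivastava \cite[Th.\ 1.5]{SRS}. Consider a connected graph on $\nu\ge2$ nodes with edge weights $c_e>0$, signed incidence vectors $b_e$ and Laplacian $\mathcal L$. Then the matrix with entries $\sqrt{c_ec_{e'}}\,|b_e^\top\mathcal L^\dagger b_{e'}|$ has spectral norm $O(\log^2\nu)$, with an absolute constant.

\begin{lemma}
\label{l:passive}
If there are at most $k$ active resistors, then $G^+$ is well defined and $G^+-G$ has rank at most $k$. Moreover:

1) $\Pi$ is symmetric and its eigenvalues belong to $(0,1]$;

2) $\sum_{i,j}|\Pi_{ij}|=O(n\log^2(2n))$;

3) $\|\Pi\|_\infty\le1$ if the circuit is grounded.
\end{lemma}

\emph{Proof.} Since $H_{\beta\beta}$ is nonsingular, $A_{RL}$ has full column rank. The modified matrix $H^+_{\beta\beta}$ is therefore positive definite and $G^+$ is positive semidefinite, which gives 1). The rank of $H^+_{\alpha\alpha}-H_{\alpha\alpha}$ is at most the number of active co-tree resistors. The rank of $(H^+_{\beta\beta})^{-1}-H_{\beta\beta}^{-1}$ equals that of $H^+_{\beta\beta}-H_{\beta\beta}$, which is at most the number of active tree resistors. This proves the rank bound.

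In the modified circuit, short the inductors and replace each cell by a conductance $g$. Since $A_{RL}$ has full column rank, no loop consists of cells and inductors only, so the cells remain distinct edges. We obtain a positive resistive network whose open-circuit resistance matrix at the cells is $(G^++gI)^{-1}$.

Eliminate by Schur complementation all nodes that are not cell terminals. What remains is a weighted graph on at most $2n$ nodes, in which the edge of cell $i$ has weight at least $g$ and $\Pi_{ij}=g\,b_i^\top\mathcal L^\dagger b_j$. The quoted result gives 2). In the grounded case, $G^+$ is a Schur complement of a grounded Laplacian. It thus has nonpositive off-diagonal entries and nonnegative row sums, and $\|(G^++gI)^{-1}\|_\infty\le1/g$. \qed

\section{Capacity Results for Nonpolar Memristors}
\label{s:nonpolar}

In this section $W_-=W_+=g$.

\subsection{Upper Bound for Arbitrary Topologies}

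We need Haussler's packing bound \cite[Cor.\ 3]{Haussler}. Consider a class of $[0,1]$-valued functions on a probability space, with pseudo-dimension at most $k$, and let $0<\epsilon\le1$. Then a subset whose pairwise $L^1$ distances exceed $\epsilon$ has at most $\mathrm e(k+1)(2\mathrm e/\epsilon)^k$ elements.

\begin{theorem}
\label{t:upper}
For a nonpolar device there is a constant $K=K(f,\Delta)$ such that, for $1\le k\le n$,
\[
N(n,k)\le\Big(K\,\frac nk\,\min\Big\{\frac nk,\ \log^3(2n)\Big\}\Big)^k .
\]
The same bound holds when unstable EPs are also counted.
\end{theorem}

\emph{Proof.} Consider a family of pairwise distinguishable EPs. We pass to the scattering variables
\[
\xi_i=x_i+f_i(x_i)/g,\qquad \sigma_i(\xi_i)=x_i-f_i(x_i)/g .
\]
The first relation is invertible, so the second defines $\sigma_i$. Since $\sigma_i'=(g-f_i')/(g+f_i')$, each $\sigma_i$ has a Lipschitz constant $\gamma<1$ that depends only on $f$.

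Let $\rho=1+W_{\max}/g$ and $u=[\xi]_\rho$. If $|\xi_i|\ge\rho$, then $|x_i|\ge1$ and $\sigma_i'(\xi_i)=0$. Hence $\sigma(\xi)=\sigma(u)$ and $|\sigma_i|\le\rho$. Also, $\sat x_i$ is a 1-Lipschitz function of $u_i$, so distinct members of the family satisfy $\|u-u'\|_\infty\ge\Delta$. Equation (\ref{EP}) becomes
\[
\xi=e+\ell,\qquad e=(2\Pi-I)\sigma(u),\qquad \ell=\tfrac2g\,\Pi\big(Q_0+(G^+-G)x\big).
\]
By Lemma \ref{l:passive}, $\|2\Pi-I\|_2\le1$, and $\ell$ lies in a fixed affine space $\mathcal A$ of dimension at most $k$.

We first show that a truncation of $\ell$ nearly determines $u$. Choose levels $R_i\ge0$, and let $E$ be such that each EP has at most $E$ indices with $|e_i|>R_i$. Put $\lambda_i=[\ell_i]_{R_i+\rho}$. If $|e_i|\le R_i$, then $u_i=[e_i+\lambda_i]_\rho$. For two EPs we thus have
\[
|u_i-u_i'|\le|e_i-e_i'|+\min\{|\lambda_i-\lambda_i'|,2\rho\},
\]
except for at most $2E$ indices, where $|u_i-u_i'|\le2\rho$. Since $\|e-e'\|_2\le\gamma\|u-u'\|_2$, we get
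\begin{equation}
\label{contr}
(1-\gamma)^2\|u-u'\|_2^2\le2\rho\|\lambda-\lambda'\|_1+8\rho^2E .
\end{equation}

Next, we group the EPs into clusters. Let $M=\sum_i(R_i+\rho)$ and give index $i$ the probability $(R_i+\rho)/M$. The functions $i\mapsto\frac12+\lambda_i/(2R_i+2\rho)$ take values in $[0,1]$, and their $L^1$ distance is $\|\lambda-\lambda'\|_1/(2M)$. Their pseudo-dimension is at most $k$, because $\lambda_i$ is monotone in $\ell_i$ and $k+1$ half-spaces cannot split $\mathcal A$ into $2^{k+1}$ nonempty parts. Let $0<t\le n$, and take a maximal subfamily with pairwise distances $\|\lambda-\lambda'\|_1>t$. It has at most $\mathrm e(k+1)(4\mathrm eM/t)^k$ members, which we call centers. Every EP of the family is within distance $t$ of a center.

For an EP assigned to the center $u^0$, let $z\in\mathbb Z^n$ be obtained by rounding $2(u-u^0)/\Delta$ toward zero. Distinguishable EPs give different vectors $z$. By (\ref{contr}),
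\[
\|z\|_1\le\|z\|_2^2\le D:=K_1(t+E),\qquad K_1=\frac{32\rho^2}{(1-\gamma)^2\Delta^2}.
\]
If $D\le n$, there are at most $\binom{2n+\lfloor D\rfloor}{\lfloor D\rfloor}\le(3\mathrm en/D)^D$ such vectors. The size of the family is therefore at most
\begin{equation}
\label{count}
\mathrm e(k+1)\,(4\mathrm eM/t)^k\,(3\mathrm en/D)^D .
\end{equation}

We apply (\ref{count}) twice. First take $t=E=k/(4K_1)$ and $R_i=\rho\sqrt{n/E}$. This is allowed because $\|e\|_2^2\le\rho^2n$. Then $D=k/2$ and $M=O(n\sqrt{n/k})$, and (\ref{count}) is at most $(Kn^2/k^2)^k$.

Then take $R_i=\rho\sum_j|(2\Pi-I)_{ij}|$, $E=0$ and $t=k/(K_1\log(2n))$. Lemma \ref{l:passive} gives $M=O(n\log^2(2n))$. Since $D=k/\log(2n)$, the last factor in (\ref{count}) is $2^{O(k)}$. Hence (\ref{count}) is at most $(Kn\log^3(2n)/k)^k$. \qed

\subsection{Tightness}

Let $\delta=\frac12\int_{-1}^1(g-f'(s))\,ds$, and note that $\delta<g$. The devices in the examples of \cite{Source} have $\delta>0$.

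\begin{theorem}
\label{t:chain}
Consider a nonpolar device with $\delta>0$, and let $1\le k\le n$.

1) Some convergent grounded circuit with $n$ cells, $k$ active resistors and no inductors has at least $(1+\lfloor n/k\rfloor)^k$ saturated stable EPs on one manifold, with distinct sign vectors.

2) A grounded circuit with $n$ cells and $k$ active resistors has at most $\sum_{j=0}^k\binom nj$ saturated stable EPs on each manifold.

The two bounds coincide for $k=1$ and for $k=n$.
\end{theorem}

\emph{Proof.} For $|x_i|\ge1$ we have $f_i(x_i)=gx_i-\delta\sgn x_i-\psi_i$, where $\psi_i$ is a constant. Saturated EPs thus satisfy
\begin{equation}
\label{satEP}
(G+gI)x=Q_0+\psi+\delta\sgn x .
\end{equation}

1) Join $m$ grounded cells in a path by unit resistors, and put a conductance $-\kappa$ across the first cell. As $\kappa$ increases from $0$, the matrix $G+gI$ stays positive definite up to a value $\kappa^*$, where it becomes singular. Its off-diagonal entries are nonpositive, so $T=(G+gI)^{-1}$ has nonnegative entries for $\kappa<\kappa^*$. By the Perron--Frobenius theorem the null vector at $\kappa^*$ is positive, and hence $T_{ii}\to\infty$ for all $i$. Fix $\kappa\in(0,\kappa^*)$ such that $\delta T_{ii}>1$ for all $i$.

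For $j=0,\dots,m$, let $c^{(j)}$ have its first $j$ entries equal to $1$ and the others equal to $-1$. Let $x^{(j)}=T(Q_0+\psi)+\delta Tc^{(j)}$. The sequence $x_i^{(j)}$ is nondecreasing in $j$, and it jumps by $2\delta T_{ii}>2$ between $j=i-1$ and $j=i$. Choose $Q_0$ so that, for each $i$, this jump is centered at zero. Then $x^{(j)}$ is saturated, has sign vector $c^{(j)}$ and solves (\ref{satEP}). Since $G+gI$ is positive definite, these $m+1$ EPs are stable and the mixed potential is radially unbounded. Now take $k$ such paths, each with at least $\lfloor n/k\rfloor$ cells, sharing only the ground.

2) By (\ref{satEP}), $x=(\delta/g)\Pi\sgn x+\ell$, where $\ell$ lies in a fixed affine space of dimension at most $k$. By Lemma \ref{l:passive}, the entries of the first term are smaller than $1$ in absolute value, so $\sgn x=\sgn\ell$. Such a space meets at most $\sum_{j\le k}\binom nj$ open orthants, by the classical count of the regions cut by $n$ hyperplanes. Finally, if a saturated stable EP exists, then $G+gI$ is nonsingular, and each sign vector yields at most one EP. \qed

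Theorems \ref{t:upper} and \ref{t:chain} together give the following.

\begin{corollary}
For a nonpolar device with $\delta>0$ and all $1\le k\le n$,
\[
\log N(n,k)=\Theta\big(k\log(2n/k)\big).
\]
If $n\to\infty$ and $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then $\log N(n,k)=(1+o(1))\,k\log(n/k)$.
\end{corollary}

\section{Capacity Results for Polar Memristors}
\label{s:polar}

Reversing the device if necessary, we suppose that $a:=W_-<W_+=:b$. Let $\phi(s)=as$ for $s\le0$ and $\phi(s)=bs$ for $s\ge0$, and let $\Phi(s)=s\phi(s)/2$. The two asymptotes of $f$ meet at a point $(\theta,q_\theta)$, and
\[
f(\theta+s)=q_\theta+\phi(s)+\varrho(s),
\]
where $\varrho$ is continuous and vanishes for $|s|\ge s_0:=1+|\theta|$. At large amplitudes the device therefore acts as a single sharp corner. A nonpolar device acts instead as a straight line.

\subsection{Synthesis with One Active Resistor}

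We call \emph{admissible} a function of $\zeta=(\zeta_0,\dots,\zeta_{\nu-1})$ of the form
\[
U(\zeta)=\tfrac12\zeta^\top B\zeta+\sum_i\Phi(\zeta_i)+\text{(affine function)},
\]
where $B$ is symmetric and $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$ for all $i\ne0$. Such a function has a Lipschitz gradient. For fixed $\zeta_0$, it is strongly convex in the other variables, with modulus $a$. The next lemma adapts the doubling device of Gremban \cite{Gremban}, which also appears in \cite{SM}.

\begin{lemma}
\label{l:real}
Let $U$ be admissible and radially unbounded, let $\Lambda>0$, and let $C$ be a positive diagonal matrix. There are a grounded circuit with $2\nu$ cells $i^\pm$, one active resistor and no inductors, and a manifold on which it is convergent, with the following properties. Write the fluxes as $x_i^\pm=\pm(\theta+\Lambda\zeta_i^\pm)$. The subspace $\zeta^+=\zeta^-$ is invariant and contains all EPs. On it the SEs are
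\begin{equation}
\label{red}
C\dot\zeta=-\nabla U(\zeta)-\Lambda^{-1}\varrho(\Lambda\zeta),
\end{equation}
where $\varrho$ acts componentwise. An EP is stable for the circuit if and only if it is stable for (\ref{red}).
\end{lemma}

\emph{Proof.} Give the cells $i^\pm$ the capacitance $C_i$, and reverse the memristor of $i^-$. For $i<j$, insert two conductances $|B_{ij}|$. They join $i^\pm$ to $j^\pm$ if $B_{ij}<0$, and $i^\pm$ to $j^\mp$ if $B_{ij}>0$.

Define $\tilde B$ by $\tilde B_{ij}=-|B_{ij}|$ for $i\ne j$, by $\tilde B_{ii}=B_{ii}$ for $i\neq0$, and by $\tilde B_{00}=B_{00}+2\kappa$. Choose $\kappa>0$ so that all row sums of $\tilde B$ are nonnegative; then $\tilde B$ is positive semidefinite. Connect $i^\pm$ to ground by a conductance equal to the $i$-th row sum, omitting zero conductances. Finally, join $0^+$ to $0^-$ by the conductance $-\kappa$.

Let $\phi_\Lambda(s)=\phi(s)+\Lambda^{-1}\varrho(\Lambda s)$, whose derivative is at least $W_{\min}$, and let $\Phi_\Lambda$ be its primitive vanishing at $0$. Let $U_\Lambda$ be $U$ with $\Phi_\Lambda$ in place of $\Phi$. Then $U_\Lambda-U$ is bounded. Put $\zeta^\pm=\zeta\pm d$. Summing the contributions of the branches shows that, for a suitable $Q_0$ and up to a constant, the mixed potential is $\Lambda^2$ times
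\[
2U_\Lambda(\zeta)+d^\top\tilde Bd+\sum_i\big(\Phi_\Lambda(\zeta_i+d_i)+\Phi_\Lambda(\zeta_i-d_i)-2\Phi_\Lambda(\zeta_i)\big).
\]
This is at least $2U_\Lambda(\zeta)+W_{\min}\|d\|_2^2$, so it is radially unbounded. The equation for $d$ is
\[
C\dot d=-\tilde Bd-\tfrac12\big(\phi_\Lambda(\zeta+d)-\phi_\Lambda(\zeta-d)\big),
\]
which implies $d^\top C\dot d\le-W_{\min}\|d\|_2^2$. Hence $d=0$ is invariant and contains all EPs, and (\ref{red}) holds there. At an EP the Jacobian is block diagonal in $(\zeta,d)$, and its $d$-block is Hurwitz. \qed

Our building block is a pair of variables that computes an absolute value while presenting an exactly linear load. Let $h(s)=s^2/2+\Phi(s)$. The inverse of $h'$ is
\[
\pi(u)=\alpha u-\beta|u|,\qquad \alpha+\beta=\frac1{1+a},\quad \alpha-\beta=\frac1{1+b},
\]
where $0<\beta<\alpha<1$. The convex conjugate of $h$ is $h^*(u)=u\pi(u)/2$. The key fact is that $h^*(u)+h^*(-u)=\alpha u^2$ is a quadratic function, which linear resistors can supply. It follows that
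\[
P(u,p,\bar p)=h(p)+h(\bar p)-u(p-\bar p)+\alpha u^2
\]
is the sum of $h(p)+h^*(u)-up$ and $h(\bar p)+h^*(-u)+u\bar p$. By strong convexity of $h$,
\begin{equation}
\label{FY}
P(u,p,\bar p)\ge\tfrac12(p-\pi(u))^2+\tfrac12(\bar p-\pi(-u))^2 ,
\end{equation}
and $P=0$ exactly when $p=\pi(u)$ and $\bar p=\pi(-u)$. We call $(p,\bar p)$ a \emph{unit} with input $u$ and output $o=-(p+\bar p)/(2\beta)$. When $P=0$, we have $o=|u|$.

\subsection{Exponential Capacity}

\begin{theorem}
\label{t:exp}
For a polar device there is a constant $S_0\ge2$ with the following property. For every $m\ge1$, some convergent grounded circuit with $4m+2$ cells, one active resistor and no inductors has, on one manifold, $2^m$ saturated stable EPs with distinct sign vectors and with $\|x\|_\infty\le S_0^m$. In particular, for $n\ge6$,
\[
N(n,1)\ge2^{\lfloor(n-2)/4\rfloor},
\]
and $\log N(n,k)=\Theta(n)$ for every $k\ge1$.
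\end{theorem}

\emph{Proof.} Take a variable $w$ and $m$ units. Put $u_1=w$ and $u_{j+1}=o_j-2^{m-j}$ for $j=1,\dots,m$. With $\epsilon=\beta/2$ and $Y(w)=\frac{b-a}2\max\{w-2^m,0\}^2$, let
\[
U=Y(w)+\sum_{j=1}^m\epsilon^{2j}P(u_j,p_j,\bar p_j)+\epsilon^{2m+2}u_{m+1}^2 .
\]
As coordinates $\zeta$ take $\zeta_0=w-2^m$ and the variables $\epsilon^jp_j$, $\epsilon^j\bar p_j$. We have $Y=\Phi(\zeta_0)-a\zeta_0^2/2$, and $P$ is positively homogeneous of degree two. Hence $U$ has the required form.

Consider a row of $B$ belonging to unit $j$. It has at most four entries $\pm\frac14$, for the adjacent units. If $j=1$, it has at most two of them, and one entry $\pm\epsilon$ for $\zeta_0$. The entry for the other variable of the same unit is $\alpha/8$ if $j<m$ and $1/8$ if $j=m$, and the diagonal entry exceeds it by $1$. Thus $U$ is admissible.

On a sublevel set of $U$, the quantity $u_{m+1}$ is bounded, and so are all $o_j-|u_j|$ by (\ref{FY}). Backward induction on $j$ bounds all $u_j$, and hence all variables. Thus $U$ is radially unbounded.

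We have $U\ge0$, with equality if and only if all terms $P$ vanish, $u_{m+1}=0$ and $w\le2^m$. We solve $|u_j|=u_{j+1}+2^{m-j}$ backward. The sign of each $u_j$ is free, and $u_j$ is an odd integer with $|u_j|<2^{m-j+1}$. Hence $U$ has exactly $2^m$ zeros, one for each choice of the signs of $p_1,\dots,p_m$. At a zero, all coordinates satisfy $\epsilon^m/(1+b)\le|\zeta_i|\le2^{m+1}$. Near it, $U$ is therefore a quadratic polynomial with an isolated minimum, so its Hessian is positive definite.

Apply Lemma \ref{l:real} with $\Lambda=2s_0(1+b)\epsilon^{-m}$. The term $\varrho$ in (\ref{red}) vanishes near the zeros of $U$, which thus give saturated stable EPs. Their fluxes are at most $|\theta|+2^{m+1}\Lambda\le S_0^m$ for a suitable $S_0$. For general $n$, add uncoupled cells. The last claim follows from (\ref{trivial}). \qed

\subsection{Capacity under a Flux Constraint}

Let $N_S(n,k)$ be defined as $N(n,k)$, counting only EPs with $\|x\|_\infty\le S$. Let $N^{\rm gr}_S(n,k)$ be the same quantity for grounded circuits.

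\begin{theorem}
\label{t:swing}
For any device satisfying Assumption \ref{a:dev}, and $K=8W_{\max}/(W_{\min}\Delta)$,
\[
N_S(n,k)\le(1+KS\sqrt n)^k,\qquad N^{\rm gr}_S(n,k)\le(1+KS)^k .
\]
If the device is polar, $n\ge6$, $k\ge1$ and $S\ge S_0$, then
\[
\log N^{\rm gr}_S(n,k)=\Theta(\min\{n,\ k\log S\}).
\]
The same estimate holds for $N_S(n,k)$ if in addition $S\ge n$.
\end{theorem}

\emph{Proof.} Take $g=W_{\max}$ and $\omega=W_{\min}/W_{\max}$. The map $\psi(x)=x-\hat Q(x)/g$ vanishes at $0$, and each of its components has Lipschitz constant $1-\omega$. By (\ref{EP}) and Lemma \ref{l:passive}, at the EPs the vector $\ell=x-\Pi\psi(x)$ lies in a fixed affine space of dimension at most $k$.

Use the Euclidean norm in general, and the sup norm in the grounded case. Then $\|\Pi\|\le1$, so $\|\ell\|\le2\|x\|$. For distinguishable EPs, $\|\ell-\ell'\|\ge\omega\|x-x'\|\ge\omega\Delta$. The balls of radius $\omega\Delta/2$ around the points $\ell$ in the affine space have disjoint interiors, and comparing volumes gives both upper bounds. We combine them with (\ref{trivial}).

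For the lower bound, let $m=\min\{\lfloor\log S/\log S_0\rfloor,\lfloor n/6\rfloor\}$. Take $\min\{k,\lfloor n/(6m)\rfloor\}$ copies of the circuit in Theorem \ref{t:exp}, and complete them with uncoupled cells. They store at least $\min\{km,n/12\}$ bits. \qed

\subsection{A CAM with One Active Resistor}

Many stable EPs do not yet make a CAM. We now prescribe the stored words and their basins. Let $d_H$ be the Hamming distance. By a gate we mean a NOT, or an AND or OR of two inputs.

\begin{theorem}
\label{t:cam}
Consider a polar device. Let $\cC\subseteq\{-1,1\}^m$ be recognized by a Boolean circuit with $s$ gates. Let $r\ge0$ be an integer such that distinct words of $\cC$ are at distance greater than $2r$. There are a grounded circuit with at most $24m+8s+10$ cells, one active resistor and no inductors, and a manifold, such that the following hold.

1) Every solution tends to an EP. There are exactly $|\cC|+1$ stable EPs, and they are saturated. For each $c\in\cC$, there is one at which $m$ output cells have sign vector $c$ and a flag cell has negative flux. At the remaining one, the no-match state, the flag cell has positive flux.

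2) A probe $\tilde c\in\{-1,1\}^m$ is applied by setting the initial fluxes of the $i$-th output cell, and of its twin, to values determined by $\tilde c_i$. All other initial fluxes are fixed. The solution tends to the EP of $c\in\cC$ if $d_H(\tilde c,c)\le r$, and to the no-match state if there is no such word.
\end{theorem}

\emph{Proof.} The variable $w$ slides down a slope and visits all binary words in turn. At each word of $\cC$ it meets a small barrier. The probe pulls it over the barrier exactly when the probe differs from the word in more than $r$ positions. In this proof, implied constants may depend on all parameters already fixed.

\emph{Step 1: the signals.} A \emph{signal} is an affine function of $w$ and of the outputs of the units. In the following list, each absolute value stands for the output of a new unit, and $\sat u$ stands for $\frac12(|u+1|-|u-1|)$. Let $\omega=1/(24m)$ and, for $i=1,\dots,m$,
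\begin{align*}
&v_1=w,\qquad v_{i+1}=|v_i|-2^{m-i},\qquad \sigma_i=\sat(4v_i),\\
&\chi=\text{output of the Boolean circuit on }\sigma_1,\dots,\sigma_m,\\
&u_D=v_{m+1},\qquad u_T=\omega-|u_D|-(1-\chi),\qquad \tau=\tfrac12(u_T+|u_T|),\\
&g_i=\sigma_i-\tfrac12\big(|\sigma_i+\tau|-|\sigma_i-\tau|\big).
\end{align*}
Here true is $1$ and false is $-1$. A NOT is a change of sign, while the AND and OR of $\sigma,\sigma'$ are $\sat(2(\sigma+\sigma'-1))$ and $\sat(2(\sigma+\sigma'+1))$. There are $J\le5m+2s+2$ units, numbered in order of appearance. Those with inputs $u_D$ and $u_T$ have indices $D$ and $T$.

The \emph{ideal value} of a signal is the function of $w$ obtained when $o_j=|u_j|$ for all $j$. By induction, the ideal value of $|u_D|$ is the distance from $w$ to the set of odd integers in $(-2^m,2^m)$. As in Theorem \ref{t:exp}, each $c\in\{-1,1\}^m$ is the sign vector of $(v_1,\dots,v_m)$ at exactly one of these integers, which we denote by $w_c$.

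For $c\in\cC$, let $I_c=[w_c-2\omega,w_c+2\omega]$. On $I_c$ the ideal values satisfy
\[
\sigma_i=c_i,\quad \chi=1,\quad u_T=\omega-|w-w_c|,\quad g_i=c_i(1-\tau),
\]
and $|u_j|\ge\frac12$ for $j\ne D,T$. Outside the interiors of these intervals, $u_T\le-\omega$. For all $w$ we have $|g_i|\le2$. For $w\ge2^m-\frac12$ we have $g_i=1$, and all $|u_j|\ge\frac14$.

\emph{Step 2: the potential.} Given $\vartheta_1,\dots,\vartheta_J\in[-1,1]$, define a formal derivative $\D$ of signals by linearity and by the rules $\D1=0$, $\D w=1$, $\D o_j=\vartheta_j\D u_j$. Let $A\ge1$ bound all $|\D g_i|$, for all choices of the $\vartheta_j$. Set $\Gamma=5mA+1$ and $R=(2r+1)\alpha$. With $Y$ as in Theorem \ref{t:exp}, let
\begin{align*}
U={}&Y(w)+\sum_{j=1}^J\epsilon^{2j}P(u_j,p_j,\bar p_j)\\
&+\eta\Big(-\Gamma w+(\Gamma+R)\tau+\sum_{i=1}^mP(g_i,y_i,\bar y_i)\Big).
\end{align*}
The coordinates $\zeta$ are $\zeta_0=w-2^m$, $\epsilon^jp_j$, $\epsilon^j\bar p_j$, $\sqrt\eta\,y_i$ and $\sqrt\eta\,\bar y_i$. There are at most $12m+4s+5$ of them. In these coordinates,
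\[
B=\mathrm{diag}(-a,1,\dots,1)+O(\epsilon)+O(\sqrt\eta\,\epsilon^{-J}).
\]
We fix $\epsilon$ so that $U$ is admissible for all sufficiently small $\eta$. In Lemma \ref{l:real}, the output cells will be the cells of type $+$ associated with the $y_i$, and the flag cell will be $0^+$.

Let $V(w,y)$ be the minimum of $U$ over $p,\bar p,\bar y$, and let $\bar V(w)=\min_yV(w,y)$. By strong convexity the minimizers are unique and Lipschitz, and $V$ and $\bar V$ are $C^1$. Appendix A shows that the following hold at the minimizer, uniformly for $w\in\R$ and $\|y\|_\infty\le2$. Every signal is within $O(\eta)$ of its ideal value, and there are numbers $\mu_j=O(\eta)$ such that
\begin{equation}
\label{min}
\begin{split}
&p_j=\pi(u_j+\mu_j),\qquad \bar p_j=\pi(-u_j+\mu_j),\\
&o_j=\max\{|u_j|,|\mu_j|\}-\alpha\mu_j/\beta .
\end{split}
\end{equation}
Moreover, with $\vartheta_j=\sat(u_j/|\mu_j|)$, or $\vartheta_j=\sgn u_j$ if $\mu_j=0$,
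\begin{equation}
\label{force}
\partial_wV=Y'(w)+\eta\Big(-\Gamma+(\Gamma+R)\D\tau+\sum_i(\pi(g_i)-y_i)\D g_i\Big).
\end{equation}
The same statements hold for $\bar V$, without the sum in (\ref{force}). In that case the $\mu_j$ are determined by $\vartheta_1,\dots,\vartheta_J$. Furthermore $\mu_T\ne0$, and $\mu_D\ne0$ if $\vartheta_T=1$.

\emph{Step 3: the force on $w$.} Let $\eta$ be small. Outside the interiors of the $I_c$ we have $\vartheta_T=-1$, and hence $\D\tau=0$. The sum in (\ref{force}) is at most $5mA$ in absolute value, so
\begin{equation}
\label{out}
-2\Gamma\eta\le\partial_wV-Y'\le-\eta,\qquad \bar V'=Y'-\Gamma\eta .
\end{equation}
On $I_c$, for $j\ne D,T$, the number $\vartheta_j$ is the sign of the ideal value of $u_j$. It follows that $\D\sigma_i=\D\chi=0$, $\D u_D=\pm1$ and $\D g_i=-c_i\D\tau$. With $\Xi=\sum_ic_i(\pi(g_i)-y_i)$ we obtain
\begin{equation}
\label{in}
\partial_wV=\eta\big(-\Gamma+(\Gamma+R-\Xi)\D\tau\big),\qquad
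\bar V'=\eta\big(-\Gamma+(\Gamma+R)\D\tau\big).
\end{equation}
Here $\D\tau=-\frac12(1+\vartheta_T)\vartheta_D\D u_D\in[-1,1]$. As $w$ crosses $I_c$, it takes the values $0,1,-1,0$ in this order, except in $O(\eta)$-neighborhoods of the points $w_c-\omega$, $w_c$ and $w_c+\omega$.

\emph{Step 4: the EPs.} The critical points of $U$ correspond to the zeros of $\bar V'$. By (\ref{out}), the only zero outside the $I_c$ is $w=2^m+\Gamma\eta/(b-a)$, and it is a minimum of $\bar V$. This is the no-match state. On $I_c$, a zero requires $\D\tau=\Gamma/(\Gamma+R)\in(0,1)$. There is none near $w_c+\omega$, where $\D\tau\le0$. There is at least one near $w_c-\omega$, where $\bar V'$ goes from negative to positive, and at least one near $w_c$, where it goes back.

Each of these two zeros is unique. Indeed, in either neighborhood only one $\vartheta_j$ is undetermined, with $j=T$ and $j=D$ respectively. The equation $\D\tau=\Gamma/(\Gamma+R)$ fixes it in $(-1,1)$. This fixes all the $\mu_l$, and hence $u_j=\vartheta_j|\mu_j|$. For $l<j$, (\ref{min}) gives $o_l=\vartheta_lu_l-\alpha\mu_l/\beta$. Thus $u_j$ is a known affine function of $w$ with slope $\pm1$, which determines $w$.

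At every critical point, $|u_j|\ne|\mu_j|$ for all $j$, while $y_i=\pi(g_i)$ and $\bar y_i=\pi(-g_i)$ with $g_i\ne0$. By (\ref{min}), no coordinate of $\zeta$ vanishes, so $U$ is quadratic nearby. Being isolated, the critical points are nondegenerate. There are therefore $|\cC|+1$ minima, with the signs stated in 1), and $|\cC|$ saddles.

By (\ref{out}), as $w\to\pm\infty$ we have $\bar V\to\infty$, and $|\bar V'|$ stays away from zero. Together with strong convexity in the other variables, this shows that $U$ is radially unbounded, and that $\|\nabla U\|$ is bounded below outside any neighborhood of the critical points. For large $\Lambda$, the last term in (\ref{red}) is uniformly $O(1/\Lambda)$ and vanishes on a fixed neighborhood of those points. Hence (\ref{red}) has exactly the same EPs, with the same stability, and they are saturated. Lemma \ref{l:real} now gives 1).

\emph{Step 5: retrieval.} Start from $w=-2^m$ and $y_i=\pi(\tilde c_i)$, with $p,\bar p,\bar y$ equal to zero. We have $\pi(1)-\pi(-1)=2\alpha$, and $2\alpha$ is a Lipschitz constant for $\pi$. Suppose that $w\in I_c$ and $\|y-y(0)\|_\infty\le4\alpha\omega$. Then, for small $\eta$,
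\begin{equation}
\label{pull}
|\Xi-2\alpha d_H(\tilde c,c)|\le6\alpha m\omega+O(\eta)\le\alpha/2 .
\end{equation}
If $d_H(\tilde c,c)>r$, then $0<\Gamma+R-\Xi\le\Gamma-\alpha/2$. By (\ref{in}), $\partial_wV\le-\eta\alpha/2$ throughout $I_c$.

Define a target box in $(w,y)$ as follows. If some $c\in\cC$ has $d_H(\tilde c,c)\le r$, this word is unique, and $w$ ranges over $[w_c-2\omega,w_c-\omega/2]$. Otherwise, put $c=(1,\dots,1)$ and let $w$ range over $[2^m-\frac12,2^m+1]$. In both cases $y_i$ ranges over the interval with endpoints $\pi(\tilde c_i)$ and $\pi(c_i)$, extended by $4\alpha\omega$ on each side. Exactly one EP has its $w$-coordinate in the box, and it is the required one. By (\ref{out}) and the previous paragraph,
\begin{equation}
\label{drift}
\partial_wV\le-\eta\alpha/2\quad\text{to the left of the box, if }\|y-y(0)\|_\infty\le4\alpha\omega .
\end{equation}

The field $-\nabla V$ points strictly inward on every face of the box. On the left face this follows from (\ref{out}), and so it does on the right face of the no-match box. On the face $w=w_c-\omega/2$ we have $\D\tau=1$. The upper bound on $\Xi$ in (\ref{pull}) holds on the whole box, because moving $y_i$ toward $\pi(c_i)$ from $\pi(\tilde c_i)$ decreases $\Xi$. Hence $\partial_wV=\eta(R-\Xi)\ge\eta\alpha/2$ on that face. Finally, $\partial_{y_i}V=\eta(h'(y_i)-g_i)$ has the sign of $y_i-\pi(g_i)$, and
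\[
|\pi(g_i)-\pi(c_i)|\le2\alpha\omega+O(\eta)<4\alpha\omega .
\]
This settles the remaining faces. We now fix $\eta$.

Give $w$ the capacitance $1$, the variables $y$ the capacitance $1/\gamma$, and all other variables the capacitance $\gamma$. Let $\Lambda=1/\gamma$. Appendix B shows that $\dot w=O(1)$ and $\dot y=O(\gamma)$ for $t\ge0$, and that for $t\ge\sqrt\gamma$
\begin{equation}
\label{track}
\dot w=-\partial_wV+O(\gamma),\qquad (\eta/\gamma)\,\dot y=-\nabla_yV+O(\gamma).
\end{equation}
Take $\gamma$ small enough for all $2^m$ probes. By (\ref{drift}), $w$ reaches the box within a time bounded independently of $\gamma$. During this time $y$ moves by $O(\gamma)$, so the condition in (\ref{drift}) stays valid. By (\ref{track}), the solution cannot leave the box afterwards. It tends to an EP by 1), and hence to the required one. \qed

\begin{remark}
Low-density parity-check codes are recognized by $O(m)$ gates, and they exist with positive rate and with minimum distance proportional to $m$ \cite{Gallager}. For polar devices and arbitrarily large $n$, Theorem \ref{t:cam} thus gives a CAM with $n$ cells and one active resistor that stores $2^{\Omega(n)}$ words and corrects $\Omega(n)$ errors. By Theorem \ref{t:upper}, nonpolar devices need $\Omega(n)$ active resistors merely to store as many words.
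\end{remark}

\section{Discussion}
\label{s:disc}

\begin{remark}[Relation to earlier work]
It is known that one direction of nonconvexity makes quadratic programming NP-hard \cite{PV}. That result uses arbitrary linear constraints, whereas here the only elements are two-terminal ones and the device is smooth and fixed in advance.

Several of our tools are borrowed. Repeated folding comes from the study of deep rectifier networks \cite{Montufar,Telgarsky}. Scellier and Mishra \cite{SM} approximate such networks by resistors, ideal diodes and controlled sources, using doubled nodes and geometrically scaled layers. Fenchel--Young gaps are used to encode activation functions in \cite{GAE}. Formula (\ref{force}) is an exact piecewise-linear version of the relation between equilibria and backpropagation in \cite{SB}. Our constructions add the exactly linear load of a unit, which a single negative resistor can cancel along the whole folded curve, and the scanning mechanism of Theorem \ref{t:cam}.
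\end{remark}

\begin{remark}[Role of the inductors]
The upper bounds allow any number of inductors and assume no balance between inductors and capacitors. The constructions use no inductors. Therefore, wherever our bounds match, no improvement of the convergence conditions in \cite{Source} can raise the order of the capacity of RLCM$a$ circuits.
\end{remark}

\begin{remark}[Boundedness conditions]
Suppose that a polar device has monotone memductance, so that $f'\ge a$. Conditions 1) and 2) of \cite[Th.\ 3]{Source} then make $G+aI$ positive definite, and each manifold carries only one EP. For these devices that theorem excludes multistability altogether. The circuits of Sect.\ \ref{s:polar} are covered instead by \cite[Th.\ 1]{Source}, because their mixed potential is radially unbounded on the chosen manifold.
\end{remark}

\begin{remark}[Limits of the constructions]
The stable EPs we construct are hyperbolic, so they persist under small parameter changes. We do not claim tolerances that are uniform in $n$, nor a fast retrieval in Theorem \ref{t:cam}. The constructions also use the fact that an ideal memristor keeps track of its flux far outside the switching range. When the usable flux is limited, Theorem \ref{t:swing} is the relevant result.
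\end{remark}

\section{Examples}

\subsection{Example 1}

Take the device of \cite[Example 1]{Source}, i.e., $10\Phi-\frac92(|\Phi+2|-|\Phi-2|)$, with its corners rounded inside $|\Phi|<2.5$. We keep the units of that paper. Join two grounded cells by a unit resistor, and put the conductance $-10.8$ across the first. Then
\[
G+10I=\begin{pmatrix}0.2&-1\\-1&11\end{pmatrix}
\]
is positive definite. For $Q_0=(18,-180)$, substitution in (\ref{EP}) shows that $(-165,-33)$, $(165,-3)$ and $(195,3)$ are saturated stable EPs. By Theorem \ref{t:chain}, three is the maximum for two grounded cells and one active resistor. For $n$ such cells, the maximum is $n+1$.

\subsection{Example 2}

Take any device with $W_-=1$ and $W_+=3$, so that $\alpha=3/8$, $\beta=1/8$ and $\epsilon=1/16$. For $m\ge2$, the circuit in Theorem \ref{t:exp} is a ladder with $m$ stages of four cells. Consecutive stages are joined by eight conductances $1/4$. Each stage contains two conductances $3/64$, which become $1/8$ in the last stage. The cells of the first and last stages are grounded through $7/16$ and $1/2$, respectively. The cells $0^\pm$ are joined to the first stage by four conductances $1/16$, and to each other by the active conductance $-1149/2048$.

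None of these values depends on $m$. The ladder has $2^m$ saturated stable EPs on a suitable manifold, while the same number of grounded cells with the device of Example 1 can have at most $4m+3$.

\section{Conclusion}
\label{s:concl}

For RLCM$a$ circuits of identical ideal memristors with a bounded switching range, the memory that $k$ active resistors can sustain depends on whether the two limiting memductances agree. For the three-segment device in the examples of \cite{Source}, the capacity is $\Theta(k\log(2n/k))$ bits. For every polar device it is $\Theta(n)$ bits already at $k=1$, where error-correcting retrieval is also possible, at the necessary cost of exponentially large fluxes. We have not determined the best constant in Theorem \ref{t:exp}, nor whether the logarithmic factor in Theorem \ref{t:upper} is needed. Nonpolar devices with $\delta\le0$, for which we give only the upper bound, and devices with unbounded memductance, such as the cubic one, are also left open.

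\section*{Appendix A}

We prove the claims of Step 2. Minimizing over $\bar y$ replaces the last term of $U$ by $\eta F$, where
\[
F=-\Gamma w+(\Gamma+R)\tau+\sum_i\big(h(y_i)+h^*(g_i)-g_iy_i\big).
\]
Minimizing also over $y$ removes the sum. Regard $F$ as a function of $o_0:=w$ and $o_1,\dots,o_J$, and write $P_l=P(u_l,p_l,\bar p_l)$. For $j=0,\dots,J$, let $\lambda_j$ be the partial derivative of $F+\eta^{-1}\sum_{l>j}\epsilon^{2l}P_l$ with respect to $o_j$, at the minimizer. For $j\ge1$, put $\mu_j=\eta\lambda_j/(2\beta\epsilon^{2j})$.

Stationarity in $p_j$ and $\bar p_j$ gives $h'(p_j)=u_j+\mu_j$ and $h'(\bar p_j)=-u_j+\mu_j$, which yields (\ref{min}). It follows that
\[
\partial_uP_j=2\alpha u_j-p_j+\bar p_j=\beta\big(|u_j+\mu_j|-|u_j-\mu_j|\big)=2\beta\mu_j\vartheta_j .
\]
Thus $\epsilon^{2j}\partial_uP_j=\eta\lambda_j\vartheta_j$, and
\begin{equation}
\label{back}
\lambda_j=\frac{\partial F}{\partial o_j}+\sum_{l>j}\lambda_l\vartheta_l\frac{\partial u_l}{\partial o_j},\qquad j=0,\dots,J .
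\end{equation}
Multiply (\ref{back}) by $\D o_j$ and sum over $j$. Since $\vartheta_l\D u_l=\D o_l$, all $\lambda_l$ with $l\ge1$ cancel, leaving $\lambda_0=\sum_j(\partial F/\partial o_j)\D o_j$. By the envelope theorem $\partial_wV=Y'+\eta\lambda_0$, and (\ref{force}) follows because $(h^*)'=\pi$.

Let $X$ be the largest deviation of an output $o_j$ from its ideal value. The ideal values of the $g_i$ are bounded and $\|y\|_\infty\le2$, so $\nabla F=O(1+X)$. By (\ref{back}), $\mu_j=O(\eta(1+X))$. By (\ref{min}), $o_j=|u_j|+O(|\mu_j|)$, and induction on $j$ gives $X=O(\eta(1+X))$. Hence $X=O(\eta)$ and $\mu_j=O(\eta)$ for small $\eta$, uniformly in $w$.

For $\bar V$ the function $F$ is affine, so (\ref{back}) determines the $\lambda_j$ from the $\vartheta_j$. In particular, $\lambda_j=0$ for $j>T$, while $\lambda_T=(\Gamma+R)/2$ and $\lambda_D=-(\Gamma+R)(1+\vartheta_T)/2$. \qed

\section*{Appendix B}

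We prove (\ref{track}). The function $U_\Lambda$ does not increase along (\ref{red}), and $U_\Lambda-U$ is bounded uniformly for $\Lambda\ge1$. Hence the solutions in Step 5 stay in a compact set that does not depend on $\gamma\le1$. This gives $\dot w=O(1)$ and $\dot y=O(\gamma)$.

Let $Z$ collect the coordinates with capacitance $\gamma$, and let $Z^*(w,y)$ be their value at the minimizer defining $V$. The map $Z^*$ is Lipschitz, $U$ is strongly convex in $Z$ with modulus $a$, and the last term in (\ref{red}) is $O(\gamma)$. For almost all $t$ we therefore have
\[
\frac{d}{dt}\|Z-Z^*\|_2\le-\frac a\gamma\|Z-Z^*\|_2+O(1).
\]
It follows that $\|Z-Z^*\|_2=O(\mathrm e^{-at/\gamma}+\gamma)$, which is $O(\gamma)$ for $t\ge\sqrt\gamma$. At $Z=Z^*$, the derivatives of $U$ with respect to $w$ and $y$ are those of $V$. Since $\nabla U$ is Lipschitz, (\ref{track}) follows. \qed

\end{document}
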